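# Electromagnetic Transient Stability: When Does the Existence of a Synchronized Limit Cycle Imply Synchronization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Lagoa and Li state that a synchronized limit cycle of the electromagnetic multi-machine model attracts every solution whenever it exists. We show that this is false, and we prove replacements for the same model: constant-field generators on a linear, strictly dissipative RLC network.

Under explicit per-machine inequalities on droop and inertia, every solution of an $n$-machine system is exponentially asymptotic to a solution on a manifold parametrized by mechanical variables alone. For two machines satisfying the low-inertia form of these inequalities, this gives an exact criterion. Every solution converges to some synchronized limit cycle if and only if one exists; otherwise all solutions approach one pole-slipping motion.

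For two identical machines on a mirror-symmetric network, under a droop condition that does not involve the inertia $J$, equal torques give almost global synchronization for every $J$. The tolerable torque mismatch has exact order $J^{-1/2}$ as $J\to\infty$. Counterexamples show that the existence criterion fails for large inertia, and for three machines even at low inertia.

## I. Introduction

A power system is transiently stable if its generators return to a common frequency after a large disturbance. Most of the theory replaces the network by its phasor equations. Once the stator, line and capacitor dynamics are kept, global results are scarce. The earlier work closest to ours falls into four groups.

The first group studies one machine on an infinite bus. Natarajan and Weiss [2] and Barabanov et al. [3] keep the stator dynamics and give sufficient conditions for almost global convergence. The bus fixes the final frequency.

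The second group treats many machines on a static network. Dörfler and Bullo [4] and Weiss et al. [5] allow losses, but require strong damping and restrict the initial angles. Schiffer et al. [6] obtain global results for lossless networks.

The third group uses dissipativity [7]. Its recent form [8] covers dynamic lossy lines, and proves local orbital stability with an added rotor-angle feedback.

The fourth group considers two machines with their electrical dynamics. Weiss and Venezian [9] treat identical machines whose states start close to each other. Khodabakhshloo et al. [10] compute the steady states of two identical machines and test them by linearization.

Jiang, Lagoa and Li [1, Props. 5 and 6] state a much stronger result: if a synchronized limit cycle exists, every solution converges to it. This would reduce transient stability to a power flow calculation. The statement is false (Proposition 1 below), but it raises a natural question: *for which systems does solvability of the power flow equations force every solution to synchronize?*

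Section II gives the model. Section III proves a contraction property, Section IV applies it and determines its limits, and Section V checks the hypotheses on an example. All proofs are in the Appendix. Our contributions are the following.

- For any number of machines, the explicit conditions (7) and (8) give a global and exact elimination of the electromagnetic variables (Proposition 2).
- For two machines satisfying the low-inertia form of these conditions, existence of a synchronized limit cycle is necessary and sufficient for every solution to synchronize (Proposition 3). The machines may differ, the transfer conductance need not be small compared with the susceptance, and no margin from the loadability limit is required.
- For two identical machines on a mirror-symmetric network satisfying (7) and (9), we prove almost global synchronization at arbitrary inertia, with the sharp order of the admissible torque mismatch (Proposition 4). Unlike [9], the result needs no closeness of the initial states.
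- The inertia bound in Proposition 3 cannot be dropped, and two machines cannot be replaced by three (Propositions 5 and 6).

Several tools are borrowed. Writing the currents as a convolution follows the exact swing equation of [2]. The reduction uses the Lyapunov–Perron method, as in the theory of inertial manifolds [11], [12]; integral manifolds for machine models appear in [13]. Propositions 3 and 4 extend facts that are classical for the pendulum with constant torque [14]–[16]. Replacing a tilted potential by a periodic one is an idea of Bakaev and Guzh (see [17]). The three-machine example uses averaging in the manner of [18].

*Notation:* We write $j=\sqrt{-1}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a vector, $|\cdot|$ is the maximum norm, and $e^{j\theta}$ is taken componentwise. Convolution is $(\rho*\phi)(t)=\int_0^\infty\rho(s)\phi(t-s)\,ds$. "Almost every" refers to Lebesgue measure on initial states.

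## II. Background

### A. The Electromagnetic Model

Machine $i\in\{1,\dots,n\}$ has inertia $J_i>0$, damping $F_i>0$ (including droop), field flux $\psi_i>0$ and constant torque $T_i$. In $\alpha\beta$-coordinates, with the current $I_i$ leaving the machine,

$$
\dot\theta_i=\omega_i,\qquad J_i\dot\omega_i=T_i-F_i\omega_i-\psi_i\,\mathrm{Im}(e^{-j\theta_i}I_i), \tag{1}
$$

$$
\mathbf E\dot x=(\mathbf W-\mathbf R)x+\mathbf B\,\mathrm{col}(j\psi_i\omega_ie^{j\theta_i}),\qquad I=\mathbf B^{\mathsf H}x. \tag{2}
$$

The complex vector $x$ contains the stator currents, line currents and capacitor voltages. The matrices $\mathbf E,\mathbf R$ are Hermitian positive definite, and $\mathbf W$ is skew-Hermitian. This includes every network of generators, R–L lines and shunt capacitors with impedance loads considered in [1].

The Hamiltonian $H=\frac12\sum_iJ_i\omega_i^2+\frac12x^{\mathsf H}\mathbf Ex$ satisfies

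$$
\dot H=\sum_i(T_i\omega_i-F_i\omega_i^2)-x^{\mathsf H}\mathbf Rx. \tag{3}
$$

Hence $(\omega,x)$ is bounded in forward time. With $\Psi=\mathrm{diag}(\psi_i)$, define

$$
Y(s)=\mathbf B^{\mathsf H}(s\mathbf E-\mathbf W+\mathbf R)^{-1}\mathbf B,\qquad K(s)=s\Psi Y(s)\Psi .
$$

The matrix $K$ is bounded on the imaginary axis.

### B. Synchronized Limit Cycles

The model is invariant under the rotations $(\theta,x)\mapsto(\theta+\tau1_n,e^{j\tau}x)$. A *synchronized limit cycle* is a solution $\theta=\bar\theta+\bar\omega t1_n$, $x=e^{j\bar\omega t}\bar x$, taken up to rotation. It is an equilibrium of the quotient system, and convergence and stability are understood in the quotient.

Synchronized limit cycles correspond to solutions of the power flow equations

$$
d_i(\bar\omega)+\sum_{l\ne i}\mathrm{Im}\big(K_{il}(j\bar\omega)e^{j(\bar\theta_l-\bar\theta_i)}\big)=0,\qquad d_i(\omega):=F_i\omega-T_i+\mathrm{Im}\,K_{ii}(j\omega). \tag{4}
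$$

These equations do not contain the inertias. A solution of (4) is *nondegenerate* if the Jacobian with respect to $\bar\omega$ and the $n-1$ angle differences is nonsingular. A solution of (1)–(2) *slips* if some unwrapped angle difference tends to $\pm\infty$.

For $n=2$ we put $\delta=\theta_1-\theta_2$. The system is *mirror-symmetric* if $J_1=J_2=J$, $F_1=F_2=F$, $\psi_1=\psi_2$, $Y_{11}=Y_{22}$ and $Y_{12}=Y_{21}$. The torques may differ.

**Proposition 1 (Failure of Unconditional Attraction).** Every mirror-symmetric system with $T_1=T_2>0$ has a synchronized limit cycle with $\delta=0$ and another with $\delta=\pi$. If $\mathrm{Re}\,Y_{12}$ is nonzero at the frequency of the first, their Hamiltonians differ for all but at most one $J$. ◊

Thus [1, Props. 5 and 6] fail already in the symmetric configuration used for testing in [1]. The Hamiltonian also need not have a common limit. Proposition 6 will show that excluding a null set of initial states does not repair the statement.

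## III. Contraction to a Mechanical Manifold

### A. The Memory of the Network

Fix any reference frequency $\omega_0$; it need not be the frequency of a limit cycle. Put

$$
\mathbf A=\mathbf E^{-1}(\mathbf W-\mathbf R),\quad \mathbf G=\mathbf E^{-1}\mathbf B\Psi,\quad \mathbf C=\Psi\mathbf B^{\mathsf H},\quad \mathbf A_0=\mathbf A-j\omega_0\mathbf I,\quad \mathbf G_0=\mathbf A\mathbf A_0^{-1}\mathbf G .
$$

The matrix $\mathbf A$ is Hurwitz. Introduce the variables

$$
\vartheta=\theta-\omega_0t1_n,\quad v=\dot\vartheta,\quad u=e^{j\vartheta},\quad z=e^{-j\omega_0t}x+j\omega_0\mathbf A_0^{-1}\mathbf Gu .
$$

Then (1)–(2) become, without approximation,

$$
J_i\dot v_i+F_iv_i=q_i-f_i(\vartheta)-\mathrm{Im}\big(e^{-j\vartheta_i}(\mathbf Cz)_i\big),\qquad \dot z=\mathbf A_0z+\mathbf G_0\,\mathrm{col}(jv_lu_l). \tag{5}
$$

Here $K^0=K(j\omega_0)$, and

$$
q_i=T_i-F_i\omega_0-\mathrm{Im}\,K^0_{ii},\qquad f_i(\vartheta)=\sum_{l\neq i}\mathrm{Im}\big(K^0_{il}e^{j(\vartheta_l-\vartheta_i)}\big).
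$$

Deleting $z$ gives the lossy phasor swing model. The electromagnetic dynamics enter through the kernel $m(t)=\mathbf Ce^{\mathbf A_0t}\mathbf G_0$, whose Laplace transform is $(K(s+j\omega_0)-K^0)/s$. We measure coupling and memory by

$$
k_i=\sum_{l\ne i}|K^0_{il}|,\qquad \mu_i(\lambda)=\sum_l\int_0^\infty|m_{il}(t)|e^{\lambda t}\,dt. \tag{6}
$$

Our first hypothesis is that some $V>0$ satisfies

$$
|q_i|+k_i+V\mu_i(0)<F_iV\quad\text{for all } i. \tag{7}
$$

Such a $V$ exists exactly when $F_i>\mu_i(0)$ for all $i$.

**Lemma 1.** Under (7), every solution satisfies $\limsup_{t\to\infty}|v|<V$. Moreover $J_i|\dot v_i|\le2F_iV$ for all large $t$. ◊

### B. The Contraction Result

Our second hypothesis is that, for some $\lambda>0$ with $\mathbf A+\lambda\mathbf I$ Hurwitz,

$$
|F_i-\lambda J_i|>\mu_i(\lambda)+\frac{2\big(k_i+V\mu_i(\lambda)\big)}{\lambda}\quad\text{for all } i. \tag{8}
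$$

Call machine $i$ *light* if $\lambda J_i<F_i$, and *heavy* otherwise.

**Proposition 2 (Global Reduction).** Assume (7) and (8), with $h$ heavy machines. There is a rotation-invariant Lipschitz graph $\mathcal M$ over the $n$ rotor angles and the $h$ heavy speeds with the following properties.

1. $\mathcal M$ contains every synchronized limit cycle.
2. Every solution differs by $O(e^{-\lambda t})$ from a solution that lies in $\mathcal M$ for all large $t$.
3. If $h=0$, then $\mathcal M$ is an invariant $n$-torus. ◊

**Remark 1.** Sufficient droop gives (8) for all inertias. Fix $q$, $V$ and $\lambda_0>0$ with $\mathbf A+\lambda_0\mathbf I$ Hurwitz. For each $i$, at most one of the numbers $\lambda=3^{-r}\lambda_0$, $r=0,\dots,n$, satisfies $|F_i-\lambda J_i|<F_i/2$. So one of them has $|F_i-\lambda J_i|\ge F_i/2$ for all $i$. Then (7) and (8) hold once the $F_i$ exceed a bound independent of the inertias. ◊

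## IV. Stability of the Electromagnetic Model

### A. Two Light Machines

The next result is our replacement for [1, Prop. 5].

**Proposition 3 (Existence Is Equivalent to Synchronization).** Let $n=2$, and assume (7) and (8) with both machines light.

1. If (4) has a solution, every solution of (1)–(2) converges to some synchronized limit cycle. In particular, $H$ converges along every solution.
2. If (4) has no solution, the quotient system has a periodic orbit that attracts every solution exponentially. Every solution slips, and $\delta(t)/t$ has the same nonzero limit for all of them.
3. If (4) is solvable and all its solutions are nondegenerate, almost every solution converges to an exponentially stable synchronized limit cycle. If, in addition, (4) has exactly two solutions, one limit cycle attracts almost every solution. ◊

Part 1 includes the loadability limit, where solutions of (4) merge. By Proposition 1, the limit cycle in part 1 must be allowed to depend on the initial state.

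### B. Mirror-Symmetric Machines with Arbitrary Inertia

For a mirror-symmetric system put

$$
b=|\mathrm{Re}\,K^0_{12}|,\qquad \nu=\int_0^\infty\big(|m_{11}(s)|+|m_{12}(s)|\big)(1+Vs)\,ds .
$$

In place of (8) we assume

$$
2\nu<F,\qquad 4V\nu<b. \tag{9}
$$

Neither (7) nor (9) involves $J$.

**Proposition 4 (Sharp Order of the Torque Tolerance).** Consider a mirror-symmetric system satisfying (7) and (9), and let $J_0>0$. There are $c_1,c_2>0$, depending only on the network and on $\psi_1,F,\omega_0,V,J_0$, such that the following hold for all $J\ge J_0$.

1. If $|T_1-T_2|\le c_1J^{-1/2}$, there are exactly two synchronized limit cycles, and every solution converges to one of them. Almost every solution converges to the one with $\mathrm{Re}\,K^0_{12}\cos\delta<0$.
2. If $|T_1-T_2|\ge c_2J^{-1/2}$, a nonempty open set of initial states gives slipping solutions.

If $T_1=T_2$, the conclusion of part 1 holds for every $J>0$, and the attracting limit cycle is exponentially stable. ◊

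Within this class, the system therefore synchronizes for all inertias if and only if the torques are equal.

### C. Limits of the Existence Criterion

Each $d_i$ in (4) is rational and tends to $\pm\infty$ as $\omega\to\pm\infty$. It therefore has a zero $\omega_i^*$ at which its sign changes from negative to positive. The next result needs none of (7)–(9).

**Proposition 5 (Large Inertia).** Let $n\ge2$, and suppose the $\omega_i^*$ can be chosen pairwise distinct. If all inertias are sufficiently large, a nonempty open set of initial states gives slipping solutions, whether or not (4) is solvable. ◊

To see how much (8) loses, we use the *weak-coupling scaling*

$$
(\psi,q,J)\mapsto(\sqrt\varepsilon\,\psi,\ \varepsilon q,\ J/\varepsilon), \tag{10}
$$

with the network, the $F_i$ and $\omega_0$ fixed. This multiplies $k_i$ and $m$ by $\varepsilon$. Suppose the unscaled data satisfy

$$
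F_i>\lambda J_i+2k_i/\lambda\quad\text{for all } i \tag{11}
$$

for some $\lambda>0$. Then, for small $\varepsilon$, the scaled system satisfies (7) and (8) with rate $\varepsilon\lambda$, with $V=O(\varepsilon)$, and with all machines light. For a mirror-symmetric pair, (11) is solvable exactly when $F^2>8Jk_1$.

We use the following classical fact [14]–[16]. There is a constant $\alpha_c$, numerically about $1.19$, such that for each $0<\alpha<\alpha_c$ and some $\gamma\in(0,1)$, the equation $\ddot\delta+\alpha\dot\delta+\sin\delta=\gamma$ has both an exponentially stable equilibrium and an exponentially stable rotating periodic orbit.

**Proposition 6 (Sharpness).** In each of the following cases, an exponentially stable synchronized limit cycle coexists with a nonempty open set of slipping solutions.

1. Any mirror-symmetric pair with $F^2<2\alpha_c^2Jb$, for suitable $q$, after the scaling (10) with small $\varepsilon$.
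2. A certain three-machine system, built from the circuit elements of [1], that satisfies (7) and (8) with all machines light. ◊

For mirror-symmetric pairs at weak coupling, the inertia bound in Proposition 3 is thus within a factor $4k_1/(\alpha_c^2b)\approx2.8\,k_1/b$ of the best possible.

## V. Numerical Example

### A. Two Generators on a Common Load

Take two machines with flux $1$, stator inductance $1$ and stator resistance $0.2$, feeding a common resistor $0.4$, all in per unit. Let $\omega_0=1$ and $F_i=20$, which is a 5% droop.

The sum and difference currents decay at rates $a_+=1$ and $a_-=0.2$. Their transfer functions and kernels are

$$
K_\pm(s)=\frac{s}{s+a_\pm},\qquad m_\pm(t)=\frac{a_\pm}{a_\pm+j}\,e^{-(a_\pm+j)t}.
$$

Hence $K^0_{12}=\frac12(K_+(j)-K_-(j))=(-3+2j)/13$. The transfer conductance is two thirds of the susceptance in magnitude, and $k_i<0.278$, $b=3/13$. From $|m_{11}|+|m_{12}|\le|m_+|+|m_-|$ we get $\mu_i(0)<1.69$ and $\mu_i(0.1)<2.75$.

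For $|q_i|\le1$, condition (7) holds with $V=0.07$. With $\lambda=0.1$, the right side of (8) is below $12.2$. So (8) holds when each $J_i$ is at most $78$ (light) or at least $322$ (heavy). At 50 Hz these values are inertia constants of about $0.12$ s and $0.51$ s.

Equations (4) are solvable when $q_1=q_2$. They are not solvable when $|q_1-q_2|>1$, because their difference gives $|q_1-q_2|\le2|\mathrm{Re}\,K_{12}(j\bar\omega)|\le1$. For light machines, Proposition 3 therefore applies on a torque range that crosses the loadability limit.

For $|q_i|\le1/4$ we may take $V=0.029$. Then $\nu<1.86$ and $4V\nu<0.22<b$, so Proposition 4 applies when $J_1=J_2$.

### B. Discussion

Conditions (7)–(9) are sufficient conditions. A sharp network resonance makes $\mu_i$ large, and we do not claim that the test parameters of [1] satisfy them. For three or more machines we prove the reduction but no convergence theorem. The best constant in the inertia bound is not determined.

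## VI. Conclusion

A synchronized limit cycle of the electromagnetic model need not attract all solutions, or even almost all. For two light machines satisfying (7) and (8), its existence is nevertheless equivalent to the synchronization of every solution. For a mirror-symmetric pair satisfying (7) and (9), almost global synchronization survives arbitrary inertia, with a torque tolerance of order $J^{-1/2}$. With large inertia or a third machine, solvability of the power flow equations alone does not decide transient stability.

## Appendix

### A. Proof of Proposition 1

For $\delta=0$ and $\delta=\pi$, both equations (4) reduce to

$$
\omega\big(F+\psi_1^2\,\mathrm{Re}(Y_{11}\pm Y_{12})(j\omega)\big)=T_1 .
$$

The left side vanishes at $0$ and tends to $+\infty$, so there is a root $\omega_\pm$. By passivity $\mathrm{Re}(Y_{11}\pm Y_{12})\ge0$, so every root is positive.

If $\mathrm{Re}\,Y_{12}(j\omega_+)\ne0$, then $\omega_+\ne\omega_-$. The two Hamiltonians equal $J\omega_\pm^2$ plus terms independent of $J$, so they agree for at most one $J$. □

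### B. Proof of Lemma 1

Let $L=\limsup|v|$, which is finite by (3). Variation of constants in (5) gives $\limsup|(\mathbf Cz)_i|\le\mu_i(0)L$. Therefore

$$
F_i\limsup|v_i|\le|q_i|+k_i+\mu_i(0)L .
$$

Choosing $i$ with $\limsup|v_i|=L$ and using (7) gives $L<V$. The right side of the speed equation in (5) is then eventually smaller than $F_iV$ in modulus, which bounds $J_i|\dot v_i|$. □

### C. Proof of Proposition 2

**1. History form.** Let $\mathrm{sat}$ clip a real number to $[-V,V]$. The *clipped system* is (5) with $\mathrm{sat}\,v_l$ in place of $v_l$ in the equation for $z$. If $z$ is bounded in the past, it equals

$$
z^e(t)=\int_0^\infty e^{\mathbf A_0s}\mathbf G_0\,\mathrm{col}\big(ju_l\,\mathrm{sat}\,v_l\big)(t-s)\,ds .
$$

The speed equation then reads $J_i\dot v_i+F_iv_i=q_i-N_i$, where

$$
N_i[\vartheta,v](t)=f_i(\vartheta(t))+\sum_l\int_0^\infty\mathrm{sat}\,v_l(t-s)\,\mathrm{Re}\big(m_{il}(s)e^{j(\vartheta_l(t-s)-\vartheta_i(t))}\big)\,ds .
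$$

Now take any solution of (5), and shift time so that $|v|<V$ and $J_i|\dot v_i|\le2F_iV$ for $t\ge0$. Extend $\vartheta$ to $t<0$ with the constant speed $v(0)$. For $t\ge0$ we have $z-z^e=e^{\mathbf A_0t}(z(0)-z^e(0))$. Hence

$$
J_i\dot v_i+F_iv_i=q_i-N_i[\vartheta,v]+g_i, \tag{12}
$$

where $g$ is bounded for $t<0$, and $g,\dot g=O(\|e^{\mathbf At}\|)$ for $t>0$. This step uses only (7).

**2. Two estimates.** On $(-\infty,0]$ or on $\mathbb R$, let $\|\phi\|_\lambda=\sup_te^{\lambda t}|\phi(t)|$. For two histories,

$$
|\Delta\vartheta_l(t-s)|+|\Delta\vartheta_i(t)|\le2e^{\lambda s}e^{-\lambda t}\|\Delta\vartheta\|_\lambda .
$$

It follows that

$$
\|\Delta N_i\|_\lambda\le\mu_i(\lambda)\|\Delta v\|_\lambda+2\big(k_i+V\mu_i(\lambda)\big)\|\Delta\vartheta\|_\lambda. \tag{13}
$$

Next, solve $J_i\dot y+F_iy=\phi$ by

$$
(S_i\phi)(t)=\frac1{J_i}\int_{t_*}^te^{-F_i(t-s)/J_i}\phi(s)\,ds .
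$$

For a light machine, $t_*=-\infty$. For a heavy machine, $t_*$ is the right endpoint of the interval, $0$ or $+\infty$. Direct integration gives

$$
\|S_i\phi\|_\lambda\le\|\phi\|_\lambda/|F_i-\lambda J_i| . \tag{14}
$$

On $(-\infty,0]$, the homogeneous solution $e^{-F_it/J_i}$ has finite norm exactly when machine $i$ is heavy. Let $\varrho<1$ be the largest ratio of the right side of (8) to its left side.

**3. The graph.** Prescribe $\vartheta(0)$ and the heavy speeds $v_i(0)$. For continuous $v$ on $(-\infty,0]$ with $\|v\|_\lambda<\infty$, put $\vartheta(t)=\vartheta(0)+\int_0^tv$. Map $v$ to the function with components $S_i(q_i-N_i[\vartheta,v])$, adding $e^{-F_it/J_i}v_i(0)$ for heavy $i$.

This map is well defined because $N_i$ is bounded. We have $\|\Delta\vartheta\|_\lambda\le|\Delta\vartheta(0)|+\|\Delta v\|_\lambda/\lambda$. By (13) and (14), the map is a $\varrho$-contraction, and its fixed point is Lipschitz in the prescribed data. The light speeds at time $0$ and $z^e(0)$ are therefore Lipschitz functions of those data. Let $\mathcal M$ be their graph.

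By construction, $\mathcal M$ is the set of states whose backward solution under the clipped system has $\|v\|_\lambda<\infty$ and bounded $z$. This property is preserved by the clipped flow, by rotation, and by adding $2\pi$ to an angle. Rotation invariance makes $\mathcal M$ time-independent in the original coordinates as well.

A synchronized limit cycle has $|v|<V$ by Lemma 1, so it lies in $\mathcal M$. This proves part 1.

If $h=0$, then on $\mathcal M$ we have $v_i=S_i(q_i-N_i)$. Thus $F_i|v_i|\le|q_i|+k_i+V\mu_i(0)<F_iV$, and the clipping is inactive on $\mathcal M$. This proves part 3.

**4. Tracking.** Take a solution extended as in (12), so that $\|g\|_\lambda<\infty$ on $\mathbb R$. For continuous $\Delta v$ of finite norm on $\mathbb R$, put $\Delta\vartheta(t)=-\int_t^\infty\Delta v$. Then $\|\Delta\vartheta\|_\lambda\le\|\Delta v\|_\lambda/\lambda$. By (13) and (14),

$$
\Delta v_i=S_i\big(N_i[\vartheta,v]-N_i[\vartheta+\Delta\vartheta,v+\Delta v]-g_i\big)
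$$

is the fixed-point equation of a $\varrho$-contraction.

For its solution, $(\vartheta+\Delta\vartheta,v+\Delta v)$ together with its own $z^e$ solves the clipped system on $\mathbb R$ and lies in $\mathcal M$. It differs from the given solution by $O(e^{-\lambda t})$ in every variable. Since $\limsup|v|<V$, its clipping is inactive for large $t$. This proves part 2. □

### D. Proof of Proposition 3

**1.** By Proposition 2, the quotient of $\mathcal M$ is an invariant circle with coordinate $\delta$. On it, $\dot\delta=\Omega(\delta)$ with $\Omega$ Lipschitz and $2\pi$-periodic. The zeros of $\Omega$ are exactly the synchronized limit cycles.

If $\Omega$ has a zero, every solution of this scalar equation is monotone and bounded, so it converges to a zero. If $\Omega$ has no zero, the circle is one periodic orbit, on which $\delta$ changes by $\pm2\pi$ in time $\int_0^{2\pi}d\delta/|\Omega|$. Part 2 of Proposition 2 transfers both conclusions to all solutions. This proves parts 1 and 2.

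**2.** We show that a nondegenerate limit cycle is a hyperbolic equilibrium of the quotient system. Equations (4) arise from the equilibrium equations by eliminating $\omega_1-\omega_2$ and the network variables through invertible blocks. So $0$ is not an eigenvalue.

Suppose $j\beta\neq0$ is an eigenvalue, and take a nonzero real sinusoidal solution of the quotient linearization. Its component $\Delta\delta$ vanishes at some time, which we call $0$. Lift it by setting $\Delta\vartheta_2(t)=\int_0^t\Delta v_2$. This gives a bounded solution of the variational equation of (5) with $\Delta\vartheta(0)=0$.

Estimate (13) also holds for the derivative of $N$. Since both machines are light, (13) and (14) give $\|\Delta v\|_\lambda\le\varrho\|\Delta v\|_\lambda$ on $(-\infty,0]$. Thus $\Delta v$ and $\Delta\vartheta$ vanish there, and so does the bounded function $\Delta z$. This is a contradiction.

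**3.** Nondegenerate solutions of (4) are isolated, and they lie in a compact set by Lemma 1. So there are finitely many. The stable manifolds of the unstable ones are null sets, which proves the first claim of part 3.

If there are exactly two, they cannot both be stable. Their basins would be disjoint nonempty open sets covering a connected state space. □

### E. Proof of Proposition 4

Put $P=T_1-T_2$ and $\sigma=(\vartheta_1+\vartheta_2)/2$. Constants $C$ depend only on the data listed in the proposition. Define

$$
\rho_{il}(s)=|m_{il}(s)|+V\int_s^\infty|m_{il}|,\qquad \rho=\rho_{11}+\rho_{12},
$$

so that $\int_0^\infty\rho=\nu$.

**1. The equation for $\delta$.** Use (12). A subscript $s$ means evaluation at $t-s$, and $\Theta_s=e^{j(\sigma_s-\sigma)}$. Substituting $\vartheta_{1,2}=\sigma\pm\delta/2$ gives $N_1-N_2=2\kappa\sin\delta+r$, where

$$
\kappa=-\mathrm{Re}\,K^0_{12}+\int_0^\infty\dot\sigma_s\,\mathrm{Im}\big(m_{12}(s)\Theta_s\big)\,ds,
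$$

$$
\begin{aligned}
r={}&\mathrm{Re}\int_0^\infty m_{11}(s)\Theta_s\Big[2j\dot\sigma_s\sin\tfrac{\delta_s-\delta}2+\dot\delta_s\cos\tfrac{\delta_s-\delta}2\Big]ds\\
&-\mathrm{Re}\int_0^\infty m_{12}(s)\Theta_s\Big[2j\dot\sigma_s\big(\sin\tfrac{\delta_s+\delta}2-\sin\delta\big)+\dot\delta_s\cos\tfrac{\delta_s+\delta}2\Big]ds .
\end{aligned}
$$

With $g_0=g_1-g_2$ we obtain

$$
J\ddot\delta+F\dot\delta+2\kappa\sin\delta=P-r+g_0,\qquad |r|\le\rho*|\dot\delta|. \tag{15}
$$

Also $|\kappa+\mathrm{Re}\,K^0_{12}|\le V\nu$. Differentiation gives $|\dot\kappa|\le\rho*|\ddot\sigma|\le2FV\nu/J$. By (9),

$$
\tfrac34b\le|\kappa|\le\tfrac54b,\qquad J|\dot\kappa|\le\tfrac12Fb,\qquad \Big|\frac{J\dot\kappa}{2\kappa}\Big|\le\frac F3. \tag{16}
$$

In steps 2–4 assume $|P|\sqrt J\le c_1\le1$, where $c_1$ will be taken small. Then $|P|\le c_1/\sqrt{J_0}$ is small too.

**2. The limit cycles.** At a common speed $\omega_0+w$ with $|w|\le V$, we have

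$$
K(j\omega_0+jw)=K^0+jw\int_0^\infty m(s)e^{-jws}\,ds .
$$

Evaluate $K$ at this frequency, and put $\kappa(w)=-\mathrm{Re}\,K_{12}$. Equations (4) become

$$
2\kappa(w)\sin\delta=P,\qquad \Phi:=F(\omega_0+w)-\tfrac12(T_1+T_2)+\mathrm{Im}\,K_{11}+\cos\delta\;\mathrm{Im}\,K_{12}=0 .
$$

We have $\partial_w\Phi\ge F-\nu$. By (7), $\Phi$ is negative at $w=-V$ and positive at $w=V$.

For small $P$, the first equation has two branches $\delta(w)$, one near $0$ and one near $\pi$. On each, $|d\cos\delta/dw|\le CP^2$. So $\Phi$ is strictly increasing along each branch and vanishes once. By Lemma 1 there are no other limit cycles.

Linearize the quotient system at either limit cycle and eliminate the network variables, whose block is Hurwitz. The eigenvalues in $\mathrm{Re}\,s\ge0$ are the zeros of $\det D(s)$, where $D$ acts on $(\Delta\delta,\Delta\dot\sigma)$:

$$
D(s)=\begin{pmatrix}Js^2+(F+\eta_1(s))s+2\kappa\cos\delta&2\eta_2(s)\sin\delta\\ D_{21}(s)&Js+F+\eta_3(s)\end{pmatrix}.
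$$

The functions $\eta_1,\eta_2,\eta_3$ come from linearizing $r$, $\kappa$ and $(N_1+N_2)/2$. They are Laplace transforms of real kernels bounded in modulus by $\rho$, so $|\eta_i|\le\nu$. The entry $D_{21}$ is real for real $s$, and $|D_{21}(s)|\le C(1+|s|)$.

Suppose $\kappa\cos\delta<0$. Since $|\sin\delta|\le C|P|$, we have $\det D(0)<0$ for small $P$, uniformly in $J$. Also $\det D(s)\to+\infty$ as $s\to+\infty$. So there is a positive eigenvalue. By the center-stable manifold theorem [19, Thm. III.7], orbits that stay near this equilibrium lie on a $C^1$ submanifold of positive codimension. Its basin is therefore a null set.

Suppose $P=0$ and $\kappa\cos\delta>0$. Then $D$ is triangular and $D_{11}(0)\ne0$. On $\mathrm{Re}\,s\ge0$, both $D_{22}(s)$ and $D_{11}(s)/s$ (for $s\neq0$) have real part at least $F-\nu$. So this limit cycle is exponentially stable.

**3. Estimates uniform in $J$.** In this step and the next we take $\kappa>0$, replacing $\delta$ by $\delta+\pi$ in (15) if necessary.

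Let $L=\limsup|\dot\delta|$ and $\mathcal E_0=J\dot\delta^2/(4\kappa)-\cos\delta$. By (15),

$$
\dot{\mathcal E}_0=\frac{\dot\delta}{2\kappa}\Big[P-r+g_0-\Big(F+\frac{J\dot\kappa}{2\kappa}\Big)\dot\delta\Big].
$$

Here $\limsup|r|\le FL/2$. Take any $\ell>\frac34L+\frac{3|P|}{2F}$. By (16), for large $t$, the derivative $\dot{\mathcal E}_0$ is below a negative constant whenever $|\dot\delta|\ge\ell$. Hence

$$
\frac{JL^2}{5b}-1\le\limsup\mathcal E_0\le\frac{J\ell^2}{3b}+1 .
$$

Since $\frac34\sqrt{5/3}<1$, this gives $L\le C(|P|+J^{-1/2})$. After a further time shift,

$$
|\dot\delta|\le CJ^{-1/2}\quad(t\ge0). \tag{17}
$$

Let $\|\cdot\|$ be the norm of $L^2(0,t_1)$. The terms $O(\cdot)$ below may depend on the solution and on $J$, but not on $t_1$. From (15), $\|r\|\le\nu\|\dot\delta\|+O(1)$.

Differentiating $N_i$ gives $|\dot N_i|\le C|\dot\delta|+\sum_l\rho_{il}*|\dot v_l|$. Differentiate (12), multiply by $\dot v_i$ and integrate, to get $F\|\dot v_i\|^2\le\|\dot v_i\|\,\|\dot N_i\|+O(1)$. Choose the $i$ with the larger norm and use $\nu<F$. This yields

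$$
\|\dot v_1\|+\|\dot v_2\|+\|\dot\kappa\|\le C\|\dot\delta\|+O(1). \tag{18}
$$

Put $\gamma=P/(2\kappa)$ and $S=\sin\delta-\gamma$. We may assume $|\gamma|\le\frac12$, and we have $|\dot\gamma|\le C|P||\dot\kappa|$. Multiplying (15) by $S$ and integrating by parts gives

$$
2\int\kappa S^2=J\int\dot\delta(\dot\delta\cos\delta-\dot\gamma)-\int(F\dot\delta+r)S+O(1).
$$

With (18), this implies

$$
\|S\|\le C\sqrt J\,\|\dot\delta\|+O(1). \tag{19}
$$

**4. Convergence.** Define the periodic potential $U$ and the weight $p$ by

$$
U(\delta,\gamma)=-\frac{\sqrt{1-\gamma^2}\,\cos\delta}{1-\gamma\sin\delta},\qquad p=\frac{\sqrt{1-\gamma^2}}{(1-\gamma\sin\delta)^2}.
$$

Both partial derivatives of $U$ contain the factor $S$:

$$
U_\delta=pS,\qquad U_\gamma=-\frac{pS\cos\delta}{1-\gamma^2}.
$$

The function $\mathcal E=Jp\dot\delta^2/(4\kappa)+U$ is bounded along the solution, and

$$
\dot{\mathcal E}=-\frac{p\dot\delta}{2\kappa}\Big[\Big(F+\frac{J\dot\kappa}{2\kappa}\Big)\dot\delta+r-g_0\Big]+\frac{J\dot p\,\dot\delta^2}{4\kappa}+U_\gamma\dot\gamma .
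$$

We have $|p-1|\le Cc_1$. By (16) and (17), $J|\dot p|\le CJ(|\gamma||\dot\delta|+|\dot\gamma|)\le Cc_1$. By (18) and (19),

$$
\int|U_\gamma\dot\gamma|\le Cc_1\|\dot\delta\|^2+O(1+\|\dot\delta\|).
$$

Let $X^2=\int_0^{t_1}\dot\delta^2/(2\kappa)$. By (16), $\int|\dot\delta r|/(2\kappa)\le\nu\sqrt{5/3}\,X^2+O(X)$. Integrating $\dot{\mathcal E}$ therefore gives

$$
\Big(\tfrac23F-\nu\sqrt{5/3}-Cc_1\Big)X^2\le O(1+X).
$$

The coefficient is positive for small $c_1$, because $\nu<F/2$ and $\frac12\sqrt{5/3}<\frac23$. Thus $\dot\delta\in L^2(0,\infty)$, and $\dot v\in L^2(0,\infty)$ by (18). Both have bounded derivatives, so both tend to zero.

On the limit set the speeds are therefore constant and equal. The network state there is the unique bounded response to a sinusoidal input. So the limit set consists of synchronized limit cycles. It is connected, hence is one of the two found in step 2.

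This proves part 1. Since $J_0$ is arbitrary, it also proves the statement for $T_1=T_2$.

**5. Slipping.** By symmetry take $P>0$. Since $2\nu<F$, we can choose $0<a_1<a_1'<1/F<a_2'<a_2$ with

$$
Fa_1'+\nu a_2<1<Fa_2'-\nu a_2 . \tag{20}
$$

Consider initial states near one with $v_i(0)=q_i/F$ and $z(0)=z^e(0)$. In a small enough neighborhood, $\sup_{t\ge0}|g|$ is as small as we wish. Then (7) and (12) keep $|v|<V$ and $J|\dot v_i|\le2FV$ for all $t\ge0$, so (15) and (16) hold from time $0$.

Put $y=\dot\delta/P$, which starts near $1/F$, and $\Lambda=y^2-4\kappa\cos\delta/(JP^2)$. Then

$$
\tfrac12J\dot\Lambda=y\Big(1-Fy-\frac{r-g_0}P\Big)-\frac{2\dot\kappa\cos\delta}{P^2}.
$$

By (16), both $|\Lambda-y^2|$ and the modulus of the last term are at most $C/(JP^2)$. As long as $y$ has stayed in $[a_1,a_2]$, we have $|r|\le\nu a_2P$.

If $JP^2\ge c_2^2$ with $c_2$ large, (20) gives $\dot\Lambda>0$ at $\Lambda=a_1'^2$ and $\dot\Lambda<0$ at $\Lambda=a_2'^2$. So $\Lambda$ stays between these levels, which keeps $y$ strictly inside $(a_1,a_2)$. Hence $\dot\delta>a_1P$ for all $t\ge0$. □

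### F. Proof of Proposition 5

Choose $a>0$ so that the intervals $|\omega-\omega_i^*|\le2a$ are disjoint and the $i$th contains no other zero of $d_i$. Let $J_*=\min_iJ_i$. Let $X_l(\omega)$ be the $l$th column of $j\omega(j\omega\mathbf I-\mathbf A)^{-1}\mathbf G$, and put $\xi=x-\sum_lX_l(\omega_l)e^{j\theta_l}$. Then

$$
\dot\xi=\mathbf A\xi-\sum_lX_l'(\omega_l)\,\dot\omega_l\,e^{j\theta_l}.
$$

Start in the open set $|\omega_i-\omega_i^*|<a/2$, $|\xi|<1/J_*$. As long as $|\omega_i-\omega_i^*|\le2a$ and $|\xi|\le1$, we have $\dot\omega=O(1/J_*)$, and hence $\xi=O(1/J_*)$. The constants do not depend on time or on the inertias.

Define

$$
w_i=\omega_i+\frac1{J_i}\sum_{l\ne i}\mathrm{Im}\,\frac{K_{il}(j\omega_l)e^{j(\theta_l-\theta_i)}}{j(\omega_l-\omega_i)}=\omega_i+O(1/J_*).
$$

The derivative of the sum cancels the oscillating torque in (1) up to $O(1/J_*)$. Thus

$$
J_i\dot w_i=-d_i(w_i)+O(1/J_*).
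$$

For large $J_*$, this keeps $|w_i-\omega_i^*|\le a$. The provisional bounds are then never reached. The speeds remain in disjoint closed intervals, so the solution slips. □

### G. Proof of Proposition 6

We use the following consequence of Fenichel's theorem [20]. Consider a smooth system $\dot y=\mathcal F(y,\zeta,\varepsilon)$, $\varepsilon\dot\zeta=\mathcal G(y,\zeta,\varepsilon)$. Suppose $\mathcal G(y,\cdot,0)$ has a smooth family of zeros $\zeta(y)$ with Hurwitz Jacobian. Then each exponentially stable equilibrium or periodic orbit of $\dot y=\mathcal F(y,\zeta(y),0)$ continues to an exponentially stable one for small $\varepsilon>0$.

Apply (10), use the time $\varepsilon t$, and write $v=\varepsilon w$, $z=\varepsilon^{3/2}\zeta$. In terms of the unscaled data, (5) becomes $\dot\vartheta=w$ and

$$
J_i\dot w_i+F_iw_i=q_i-f_i(\vartheta)-\varepsilon\,\mathrm{Im}\big(e^{-j\vartheta_i}(\mathbf C\zeta)_i\big),\qquad \varepsilon\dot\zeta=\mathbf A_0\zeta+\mathbf G_0\,\mathrm{col}(jw_lu_l).
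$$

The theorem applies to the quotient of this system. So it suffices to find, modulo rotation, an exponentially stable equilibrium and an exponentially stable slipping periodic orbit of

$$
J_i\ddot\vartheta_i+F_i\dot\vartheta_i=q_i-f_i(\vartheta). \tag{21}
$$

**1. Two machines.** After shifting $\delta$ by $\pi$ if necessary, (21) gives $J\ddot\delta+F\dot\delta+2b\sin\delta=q_1-q_2$. This is the pendulum with $\alpha=F/\sqrt{2Jb}<\alpha_c$, so it has both attractors for a suitable $q_1-q_2$. The mean speed obeys a stable linear equation driven by $\cos\delta$. Both attractors therefore lift to (21).

**2. Three machines.** First consider ideal sources, with machine 2 joined to each of machines 1 and 3 by a T-section. Each section has two series inductors of reactance $X$ at $\omega_0>0$, and a shunt conductance $G$ between them. With equal fluxes $\psi$,

$$
K^0_{12}=K^0_{21}=K^0_{23}=K^0_{32}=-\frac{\omega_0\psi^2}{X(2+jXG)},\qquad K^0_{13}=K^0_{31}=0 .
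$$

Choose the parameters so that the first value is $-e^{-j\pi/12}$. Take $F_2=1$, $F_1=F_3=1/a$ with $a>0$ small, and $q=(0,-1,0)$. Write

$$
\vartheta_1-\vartheta_2=\tfrac\pi{12}+\phi+\chi,\qquad \vartheta_3-\vartheta_2=\tfrac\pi{12}+\phi-\chi .
$$

With zero inertia, (21) becomes

$$
\dot\phi=1-2\cos\chi\sin\phi-a\cos\chi\sin(\phi+\tfrac\pi6),\qquad \dot\chi=-a\sin\chi\cos(\phi+\tfrac\pi6).
$$

There is an equilibrium at $\chi=0$, $\phi=\frac\pi6+O(a)$. Its eigenvalues are $-\sqrt3+O(a)$ and $-a/2+O(a^2)$.

Near $\chi=\pi/2$ we have $\dot\phi>0$ and

$$
\frac{d\chi}{d\phi}=-a\,\frac{\sin\chi\cos(\phi+\pi/6)}{1-2\cos\chi\sin\phi}+O(a^2).
$$

The $\phi$-average of the leading term vanishes at $\chi=\pi/2$, and its $\chi$-derivative there is $-a/2$. The return map over $0\le\phi\le2\pi$ is the identity plus $2\pi$ times this average, up to $O(a^2)$ in $C^1$. It therefore has a fixed point near $\pi/2$ with multiplier $1-\pi a+O(a^2)$. This is an exponentially stable slipping orbit.

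Fix a small $a$, and make three further choices in order.

- Add small positive stator impedances, line resistances, shunt capacitances and shunt conductances, so that the network has the form used in [1]. The matrix $K^0$ changes continuously, so both attractors persist.
- Choose $\lambda>\max_i2k_i/F_i$. Then choose a common inertia so small that (11) holds and, by Fenichel's theorem, both attractors persist in (21).
- Choose $\varepsilon$ small in (10).

The resulting system has both attractors and satisfies (7) and (8) with all machines light. □

## References

[1] X. Jiang, C. M. Lagoa, and Y. Li, "Power system electromagnetic transient stability: an analysis based on convergent Hamiltonian," arXiv:2502.09695, 2025.

[2] V. Natarajan and G. Weiss, "Almost global asymptotic stability of a grid-connected synchronous generator," *Math. Control Signals Systems*, vol. 30, 2018.

[3] N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, "Conditions for almost global attractivity of a synchronous generator connected to an infinite bus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

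[4] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

[5] G. Weiss, F. Dörfler, and Y. Levron, "A stability theorem for networks containing synchronous generators," *Systems Control Lett.*, vol. 134, 2019.

[6] J. Schiffer, D. Efimov, and R. Ortega, "Global synchronization analysis of droop-controlled microgrids: a multivariable cell structure approach," *Automatica*, vol. 109, 2019.

[7] S. Y. Caliskan and P. Tabuada, "Compositional transient stability analysis of multimachine power networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014; correction, vol. 4, 2017.

[8] X. Jiang, "Shifted dissipativity and rotor-angle feedback for orbital stability of power networks," arXiv:2604.25738, 2026.

[9] G. Weiss and E. Venezian, "Stability analysis for coupled synchronous generators with virtual friction," in *Proc. Int. Conf. Digital Signal Processing*, 2017.

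[10] M. Khodabakhshloo, E. L. Ratnam, and I. R. Petersen, "Equilibrium points and stability of synchronous machine systems," arXiv:2605.04788, 2026.

[11] C. Foias, G. R. Sell, and R. Temam, "Inertial manifolds for nonlinear evolutionary equations," *J. Differential Equations*, vol. 73, 1988.

[12] C. Chicone, "Inertial and slow manifolds for delay equations with small delays," *J. Differential Equations*, vol. 190, 2003.

[13] P. V. Kokotović and P. W. Sauer, "Integral manifold as a tool for reduced-order modeling of nonlinear systems: a synchronous machine case study," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[14] F. Tricomi, "Integrazione di un'equazione differenziale presentatasi in elettrotecnica," *Ann. Scuola Norm. Sup. Pisa*, vol. 2, 1933.

[15] M. Urabe, "The least upper bound of a damping coefficient ensuring the existence of a periodic motion of a pendulum under constant torque," *J. Sci. Hiroshima Univ. Ser. A*, vol. 18, 1954–55.

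[16] M. Levi, F. C. Hoppensteadt, and W. L. Miranker, "Dynamics of the Josephson junction," *Quart. Appl. Math.*, vol. 36, 1978.

[17] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[18] J. W. Swift, S. H. Strogatz, and K. Wiesenfeld, "Averaging of globally coupled oscillators," *Physica D*, vol. 55, 1992.

[19] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[20] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
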